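\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\LU}{L_{\text{underfit}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Two-Model Proof of the Undecidability of Underfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Sehra, Flores, and Monta\~nez that no procedure can decide whether a learning algorithm underfits a dataset at every iteration. The learner in our reduction memorizes nothing: it chooses between two constant classifiers by an equality test. The argument applies to any prescribed dataset, and it determines exactly which data distributions make the theorem true.
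\end{abstract}

\section{Introduction}

A model underfits when it has learned too little from its training data. Building on Bashir et al.~\cite{bashir}, Sehra, Flores, and Monta\~nez~\cite{sehra} made this precise by comparing the information a model carries about a dataset with the complexity of that dataset. They proved that it is undecidable whether a given algorithm will underfit forever.

Their proof builds a learner that, once a simulated machine halts, memorizes its training data, so that \emph{every} possible dataset can be recovered from the resulting model. Underfitting, however, is a statement about \emph{one} dataset $d$. To avoid it, a learner only has to reserve one of its models for $d$, and it may send all other datasets to a second model. The probability of $d$ given the reserved model is then $1$, and nothing is left to calculate.

In this paper, we use this observation to prove the theorem in a few lines. The only outside result we need is the undecidability of the halting problem.

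\section{Related Work}

The framework is that of Bashir et al.~\cite{bashir}, who proved overfitting undecidable with a learner that changes its behavior when a simulated machine halts. They also observed that the information a deterministic learner transfers to a model is the surprisal of the set of datasets producing that model. Our proof uses the two extreme cases, in which this set is everything or a single point. The equality test is familiar in quantitative information flow as the password checker (see, e.g., Clarkson et al.~\cite{clarkson}), which outputs one bit but reveals the whole secret when it accepts.

Other undecidability results concern learnability. Ben-David et al.~\cite{bendavid} exhibited a learning problem whose learnability is independent of ZFC. Caro~\cite{caro} proved several forms of learnability undecidable by simulating a machine for a bounded number of steps, a standard device that we also use.

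Rice's theorem~\cite{rice} offers a general route to such results, and Dantsin and Wolpert~\cite{dantsin} proved a version of it for recurrent networks. It would save no work here. To apply it, one must exhibit a learner that always underfits and a learner that does not, and those two checks are the substance of our proof.

\subsection{Relation to Sehra et al.~\cite{sehra}}

The theorem is due to Sehra et al., and theirs is the only earlier proof we know. We keep their definitions and their strategy of reducing from the halting problem. Their reduction
(1)~samples a dataset consisting of one $k$-bit example,
(2)~designs a family of $2^k$ memorizing classifiers,
(3)~argues that datasets and classifiers are in bijection,\footnote{This step needs $k\geq 3$, which is harmless for their reduction. For $k=2$, the examples $(0,0)$ and $(1,1)$ both yield the identity classifier.} and
(4)~sums over datasets to find the marginal probability of a classifier.
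We replace these four steps with one equality test.

The shorter proof also covers more. The theorem is stated in~\cite{sehra} for any dataset, but the reduction there chooses its own one-example dataset. Ours works for a dataset given in advance, with any number of examples.

\section{Background}

We recall the definitions we need. As in the proof in~\cite{sehra}, datasets are nonempty.

\begin{definition}[Dataset Complexity, from~\cite{bashir}]
Let $d$ be a finite sequence of feature-label pairs, and let $C'_d$ be the number of bits in its uncompressed encoding. For a fixed reference machine $T$, let $C_{d,T}$ be the length of $\langle T\rangle$ plus the length of a shortest program with which $T$ labels all examples of $d$ correctly (infinite if there is none). The \textbf{complexity} of $d$ is
$$C_d=\min\{C_{d,T},\,C'_d\}.$$
\end{definition}

Both terms are at least one bit, so $1\leq C_d\leq C'_d$.

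A learning algorithm receives a dataset and produces a model at each iteration. When the dataset is random, observing the model changes the probability that the dataset was $d$.

\begin{definition}[Pointwise Information Transfer, from~\cite{bashir}]
Let $p(d)>0$ be the probability that the training set is $d$, and let $p(d|g)$ be that probability given that algorithm $\A$ produces model $g$ at the iteration in question. The \textbf{transfer} from $d$ to $g$ is
$$C_{\A}(g,d)=\log_2\frac{p(d|g)}{p(d)}.$$
\end{definition}

\begin{definition}[Model Underfit, from~\cite{sehra}]
A model $g$ of $\A$ \textbf{underfits} $d$ when $C_{\A}(g,d)<C_d$. The algorithm \textbf{underfits $d$ at all iterations} when this holds for every model it produces while training on $d$.
\end{definition}

These definitions depend on the distribution of the training set. Sehra et al.\ draw the bits of the dataset by fair coin flips, so that $p(d)=2^{-C'_d}$, and we do the same unless stated otherwise. Every dataset then satisfies
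\begin{equation}\label{eq:range}
0<C_d\leq\log_2\frac{1}{p(d)}.
\end{equation}
This is all we will use about either $C_d$ or $p$.

Finally, we use the halting theorem in its usual empty-input form: no algorithm decides, given $\langle M\rangle$, whether the Turing machine $M$ halts on the empty input~\cite{turing,sipser}. Below, ``$M$ halts'' always refers to that input.

\section{Undecidability of Underfitting}

A model that says nothing about the training set has transfer $0$, and a model that identifies the training set as $d$ has transfer $\log_2(1/p(d))$. By~\eqref{eq:range}, the first underfits and the second does not. Our learner passes from one to the other when a given machine halts.

\begin{thm}[Undecidability of Underfitting~\cite{sehra}]\label{thm:main}
Write $S$ for the set of encodable learning algorithms. For every dataset $d$, the language
$$L_d=\{\langle\A\rangle \mid \A\in S \text{ underfits } d \text{ at all iterations}\}$$
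is undecidable, and so is $\LU=\{(\langle\A\rangle,d)\mid\langle\A\rangle\in L_d\}$. The same holds under any other distribution for which $d$ satisfies~\eqref{eq:range}.
\end{thm}

\begin{proof}
Fix $d$ and two distinct models $g_0$ and $g_1$, say the constant classifiers $0$ and $1$. For a Turing machine $M$, let $\A_M$ be the learner whose model on training set $d'$ at iteration $i$ is
$$
\begin{cases}
g_1 & \text{if } d'=d \text{ and } M \text{ halts within } i \text{ steps},\\
g_0 & \text{otherwise.}
\end{cases}
$$
The encoding $\langle\A_M\rangle$ is computable from $\langle M\rangle$. Let $g$ be the model that $\A_M$ produces on $d$ at iteration $i$.

If $M$ does not halt within $i$ steps, every dataset yields $g$. Then $p(d|g)=p(d)$, and the transfer is $0<C_d$.

If $M$ halts within $i$ steps, only $d$ yields $g$. Then $p(d|g)=1$, and the transfer is $\log_2(1/p(d))\geq C_d$.

So $\langle\A_M\rangle\in L_d$ exactly when $M$ never halts, and a decider for $L_d$ or for $\LU$ would decide the halting problem.
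\end{proof}

\section{Discussion}

The learners $\A_M$ are deterministic, use two models, and finish every iteration on every input. The problem therefore stays undecidable when the detector is promised all three properties. Any two distinct models will do, so if the labels in $d$ are consistent, $g_1$ can also be chosen to have zero training error on $d$. We add three remarks, none of which the proof depends on.

\emph{The condition on the distribution is exact.}
Suppose that $p(d)>0$ but~\eqref{eq:range} fails, as it does when $p(d)>1/2$. Since $p(d|g)\leq1$, every model of every algorithm, randomized or not, satisfies
$$C_{\A}(g,d)\leq\log_2\frac{1}{p(d)}<C_d.$$
All algorithms then underfit $d$ at all iterations, and a detector can always answer yes. Thus Theorem~\ref{thm:main} covers every dataset and distribution for which the answer depends on the algorithm at all.

\emph{Fixing the capacity does not help.}
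The capacity of $\A$ at iteration $i$ is $C^i_{\A}=\sup I(G_i;D)$, where $G_i$ is the model trained on $D$, $I$ is mutual information, and the supremum is over distributions on datasets~\cite{bashir}. For a deterministic learner with $m$ possible outputs at that iteration, $I(G_i;D)=H(G_i)$, so $C^i_{\A}=\log_2 m$.

Sehra et al.\ suggest fixed-capacity algorithms as a case in which detection might be possible. If this means that $C^i_{\A}$ is constant, it is not enough. Take the fair-coin distribution and any $d$ with $C_d>1$. Change $\A_M$ so that, until $M$ halts, it outputs $g_b$, where $b$ is the first bit of its training set. At those iterations $p(d|g)=2p(d)$, so the transfer is $1<C_d$, and the reduction works as before. Yet both models are now possible outputs at every iteration, so the capacity is always exactly one bit.

\emph{The expectation-based definition.}
Bashir et al.\ say that $\A$ underfits at iteration $i$ if $C^i_{\A}<\E[C_D]$, and Sehra et al.\ remark that their argument can be adapted to this notion. So can ours. Take any distribution on the $2^k$ datasets of $k$ bits, so that $0<\E[C_D]\leq k$, and any finite hypothesis space $\G$. If $\log_2|\G|<\E[C_D]$, every learner with models in $\G$ always underfits. Otherwise, fix a map $f$ from these datasets to $\G$ taking $m=\min\{2^k,|\G|\}$ values. Let the learner output one fixed model until $M$ halts, and $f(d')$ afterward. Its capacity is $0$ before $M$ halts and $\log_2m\geq\E[C_D]$ after, so it always underfits exactly when $M$ never halts.

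\section{Conclusion}

The undecidability of underfitting needs no memorizing learner. Two models and an equality test prove it for every dataset, under every distribution for which the question is nontrivial. Since the problem remains undecidable at a constant capacity of one bit, decidable special cases will have to restrict how a learner computes, and not only how much information it can store.

\begin{thebibliography}{9}

\bibitem{bashir}
D.~Bashir, G.~D. Monta\~nez, S.~Sehra, P.~Sandoval Segura, and J.~Lauw, ``An information-theoretic perspective on overfitting and underfitting,'' arXiv:2010.06076, 2020.

\bibitem{sehra}
S.~Sehra, D.~Flores, and G.~D. Monta\~nez, ``Undecidability of underfitting in learning algorithms,'' arXiv:2102.02850, 2021.

\bibitem{clarkson}
M.~R. Clarkson, A.~C. Myers, and F.~B. Schneider, ``Belief in information flow,'' in \emph{Proc. IEEE Computer Security Foundations Workshop}, 2005.

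\bibitem{bendavid}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff, ``Learnability can be undecidable,'' \emph{Nature Machine Intelligence}, vol.~1, pp.~44--48, 2019.

\bibitem{caro}
M.~C. Caro, ``From undecidability of non-triviality and finiteness to undecidability of learnability,'' arXiv:2106.01382, 2021.

\bibitem{rice}
H.~G. Rice, ``Classes of recursively enumerable sets and their decision problems,'' \emph{Trans. Amer. Math. Soc.}, vol.~74, no.~2, pp.~358--366, 1953.

\bibitem{dantsin}
E.~Dantsin and A.~Wolpert, ``Extensional properties of recurrent neural networks,'' arXiv:2410.22730, 2024.

\bibitem{turing}
A.~M. Turing, ``On computable numbers, with an application to the Entscheidungsproblem,'' \emph{Proc. London Math. Soc.}, ser.~2, vol.~42, pp.~230--265, 1937.

\bibitem{sipser}
M.~Sipser, \emph{Introduction to the Theory of Computation}, 3rd~ed. Cengage Learning, 2013.

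\end{thebibliography}

\end{document}
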